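# Decentralized Stochastic Bilevel Optimization with Optimal Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Wang (2022) showed that $K$ networked agents can solve a nonconvex stochastic bilevel problem with $O(\frac1{K\epsilon^2})$ samples each. Their guarantee holds in expectation and on average over the iterates. We determine the cost of returning one point with $\|\nabla F\|^2\le\epsilon$ with probability $1-\alpha$. Under second-moment bounds only, the minimax per-agent sample complexity is
$$\Theta\Big(\frac1{K\epsilon^2}+\frac{\log(1/\alpha)\,\log^2(1/\epsilon)}{K\epsilon}\Big).$$
A failure probability as small as $\exp(-\epsilon^{-1}/\log^2(1/\epsilon))$ therefore costs only a constant factor, and this threshold is sharp. The upper bound is attained by a gossip algorithm whose network overhead does not depend on $\alpha$. The lower bound holds for all randomized algorithms, already on single-level problems. For $\mu$-PL objectives, the squared logarithm disappears.

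## 1 Introduction

Stochastic bilevel optimization (SBO) underlies hyperparameter tuning, meta learning and nested estimation. When the data belong to $K$ agents who communicate only with their neighbors, one obtains decentralized SBO (DSBO):
$$\min_{x\in\mathbb R^{d_x}}F(x)=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$
Here $f=\frac1K\sum_kf^k$ and $g=\frac1K\sum_kg^k$, with $f^k=\mathbb E f^k(\cdot;\zeta^k)$ and $g^k=\mathbb E g^k(\cdot;\xi^k)$. The function $g$ is strongly convex in $y$.

The main theorem of Yang, Zhang and Wang (2022, Theorem 5.1) gives, on a network with spectral gap $1-\rho$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|^2\le O\Big(\frac1{\sqrt{KT}}\Big)+O\Big(\frac K{T(1-\rho)^2}\Big).\tag{2}$$
The exponent of the leading term is optimal. However, (2) says little about a particular run, and it does not say which iterate to keep.

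### 1.1 Example applications

**Hyperparameter optimization.** Here $g$ is a regularized training loss and $f$ is a validation loss. Tuning is run once and a single hyperparameter vector is deployed, so the guarantee should concern that vector.

**Compositional optimization.** An objective $f(\mathbb E\,h(x;\xi))$ has the form (1) with $g=\frac12\mathbb E\|y-h(x;\xi)\|^2$. In policy evaluation and risk management, the samples contain rewards or losses that may have heavy tails.

### 1.2 Challenges with high-confidence DSBO

Three difficulties arise.

1. The hypergradient depends on an inner minimization and on a linear system. Heavy-tailed noise passes through both.
2. Making every step correct with probability $1-\alpha$, or repeating the whole run, multiplies the cost by $\log(1/\alpha)$. A cheaper method must survive many wrong steps.
3. Even if most iterates are good, one must be identified. A candidate may pass cheap tests, consume an expensive test, and then fail.

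These lead to two questions.

*(i) How does the sample complexity of DSBO depend on the failure probability?*

*(ii) Does high confidence enjoy linear speedup, and does the network make it more expensive?*

We answer both under weaker assumptions than those of (2). With probability $1-\alpha$, the last iterate $\hat x$ of our algorithm, which all agents share, satisfies
$$\|\nabla F(\hat x)\|^2\le O\Big(\frac1{\sqrt{KT}}+\frac{\log(1/\alpha)\log^2(KT)}{KT}\Big)+\tilde O\Big(\frac1{T\sqrt{1-\rho}}\Big).\tag{3}$$
This follows from Theorem 5.1. Theorem 5.2 shows that the sample complexity is optimal jointly in $K$, $\epsilon$ and $\alpha$, including its logarithms. To our knowledge, this characterization is new even for single-level optimization with one agent. Theorem 5.3 treats $\mu$-PL objectives.

## 2 Related Works

Ghadimi and Wang (2018) gave the first complexity bounds for SBO. Recent work studies the dependence on the condition number and the cost of using only gradients (Chen, Ji and Zhang, 2026; Pan and Yang, 2026). For DSBO, Chen et al. (2023) reduced the cost per iteration. Kong et al. (2024) and Zhu et al. (2024) relaxed the heterogeneity assumptions and shortened the transient time, after which $1/\sqrt{KT}$ dominates. These DSBO guarantees are in expectation. Wang, Liu and Luo (2026) treat heavy-tailed noise in decentralized single-level problems.

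For single-level problems, Ghadimi and Lan (2013) amplify confidence by repeating the run and validating the candidates. Gradient clipping gives high-probability bounds under heavy tails (Cutkosky and Mehta, 2021; Nguyen et al., 2023). In both approaches, a power of $\log(1/\alpha)$ multiplies the leading term. Under sub-Gaussian noise, Liu et al. (2023) obtain an additive confidence term for the average along the trajectory. Selecting one iterate requires further work (Madden et al., 2024). Davis et al. (2021) study confidence amplification for convex problems.

| Method | Samples per agent for confidence $1-\alpha$ (leading terms) | Transient time at constant $\alpha$ |
|---|---|---|
| Yang et al. (2022), repeated | $\frac{\log(1/\alpha)}{K\epsilon^2}$ plus validation | $K^3/(1-\rho)^4$ |
| Zhu et al. (2024), repeated | $\frac{\log(1/\alpha)}{K\epsilon^2}$ plus validation | $K^3/(1-\rho)^2$ |
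| This work, upper and lower bound on samples | $\frac1{K\epsilon^2}+\frac{\log(1/\alpha)\log^2(1/\epsilon)}{K\epsilon}$ | $\tilde O(K/(1-\rho))$ |

*Table 1: Finding one $\epsilon$-stationary point of a nonconvex DSBO problem.*

The closest ideas come from the search for a good coin in a large supply. Grossman and Moshkovitz (2020) use tests of growing size with slowly loosening thresholds. Gong and Sellke (2023) prove that a squared logarithm is necessary there, using coins whose apparent bias drifts slowly. We borrow both ideas. Our additions are a descent method in which rejected tests supply the steps, a hypergradient estimator with the required tails, and a smooth function that embeds the coin problem.

Several tools are standard:

- clipped means (Catoni and Giulini, 2018) and the combination of estimators across confidence levels (Devroye et al., 2016);
- stochastic solution of the hypergradient's linear system (Arbel and Mairal, 2022);
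- accelerated gossip with batching (Scaman et al., 2017; Lu and De Sa, 2021), and the folklore recovery of an exact average of lattice points by rounding;
- randomly rotated chains whose links are rarely revealed (Carmon et al., 2020; Arjevani et al., 2023).

## 3 Problem Setup

Matrix norms are spectral norms, $d=\max\{d_x,d_y\}$, and $F^*=\inf F$.

**Assumption 3.1 (Sampling oracle).** A query by agent $k$ at $(x,y)$ returns unbiased samples of $\nabla_xf^k$, $\nabla_yf^k$, $\nabla_yg^k$, $\nabla^2_{xy}g^k$ and $\nabla^2_{yy}g^k$. Each query uses fresh independent randomness.

**Assumption 3.2 (Gossip protocol).** A gossip step applies a symmetric doubly stochastic matrix $W$ supported on the network. It satisfies $\|W-\frac1K\mathbf 1\mathbf 1^\top\|^2\le\rho$ with $\rho\in(0,1)$.

**Assumption 3.3 (Outer level).** The gradient $\nabla f$ is $L_f$-Lipschitz and $F(0)-F^*\le\Delta$. The samples of $\nabla_xf^k$ and $\nabla_yf^k$ have second moments at most $C_f^2$.

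**Assumption 3.4 (Inner level).**

(i) The function $g$ is twice continuously differentiable and $\mu_g$-strongly convex in $y$. The blocks $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $\tilde L_g$-Lipschitz.

(ii) The samples of $\nabla^2_{xy}g^k$ and $\nabla^2_{yy}g^k$ have second moments at most $L_g^2$.

(iii) We have $\|y^*(0)\|\le C_g/\mu_g$ and $\mathbb E\|\nabla_yg^k(x,y;\xi^k)\|^2\le C_g^2+L_g^2\|y-y^*(x)\|^2$.

Yang et al. bound the last moment by $C_g^2$ everywhere. That bound is incompatible with strong convexity on $\mathbb R^{d_y}$, and (iii) is a consistent relaxation. We do not need their contraction condition on the sampled Hessians.

In one *round*, each agent makes at most one query and gossips at most one vector of length at most $d$. Constants in $O(\cdot)$ depend only on $L_f,C_f,\Delta,\mu_g,L_g,\tilde L_g,C_g$. The notation $\tilde O$ also hides powers of $\log(Kd/\epsilon)$, and of $\log(2+1/\mu)$ in Section 5.2. It never hides a dependence on $\alpha$.

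Define
$$\bar\nabla(x,y)=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf.$$
Every factor is bounded and Lipschitz, so $\bar\nabla$ is $L'$-Lipschitz for some $L'=O(1)$. By the implicit function theorem, $y^*$ is $(L_g/\mu_g)$-Lipschitz and $\nabla F(x)=\bar\nabla(x,y^*(x))$. Hence $\nabla F$ is $L_F$-Lipschitz with $L_F=L'(1+L_g/\mu_g)$, and
$$\|\nabla F\|\le G:=C_f(1+L_g/\mu_g).$$

## 4 Algorithm

We build a hypergradient estimator from four routines. In each, $\ell\ge1$ is a confidence parameter.

**Mean$(X,\sigma,\nu,\ell)$**, for $\nu\le\sigma$, estimates $\frac1K\sum_k\mathbb EX^k$, where agent $k$ can sample $X^k$.

1. Each agent draws $\lceil40\ell\sigma^2/(K\nu^2)\rceil$ samples, clips each to norm $4\sigma^2/\nu$, and averages them.
2. It rounds every coordinate to the nearest multiple of $\iota=\nu/(2\sqrt d)$.
3. The agents run $R$ steps of Chebyshev gossip, where $R$ is the least integer with $2^{R\sqrt{1-\rho}}>64K^{3/2}\sqrt d\,\sigma^2/\nu^2$.
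4. Each agent rounds every coordinate to the nearest multiple of $\iota/K$.

**Solve$(\mathcal T,\sigma_0,R_0,r,\ell)$** approximates the root of a sampled map $\mathcal T$. Let $q=1-\mu_g/(2L_g)$ and $r_i=rq^{-i}$. Let $I\ge0$ be the least index with $r_I\ge R_0$. Start from $v=0$ and, for $i=I,\dots,1$, set
$$v\leftarrow v-L_g^{-1}\,\mathrm{Mean}\big(\mathcal T(v),\ \sigma_0+L_gr_i,\ \mu_gr_i/2,\ \ell+i\big).$$

**Estimate$(x,\tau,\ell)$**, for $\tau\le G$, sets $r=\tau/(1+L_g+L')$ and computes
$$y=\mathrm{Solve}\big(\nabla_yg(x,\cdot),\ C_g,\ (C_g+L_g\|x\|)/\mu_g,\ r,\ \ell+2\big),$$
$$v=\mathrm{Solve}\big(v'\mapsto\nabla^2_{yy}g(x,y)v'-\nabla_yf(x,y),\ G,\ C_f/\mu_g,\ r,\ \ell+2\big).$$
It returns $\mathrm{Mean}\big(\nabla_xf(x,y)-\nabla^2_{xy}g(x,y)v,\ G+L_gr,\ r,\ \ell+2\big)$.

**Hyper$(x,\tau,\ell)$** makes large errors much rarer than small ones. Let $I\ge0$ be the least index with $2^I\tau\ge G$, and set $p_I=0$. For $i=I-1,\dots,0$, let $p_i$ be the projection of $\mathrm{Estimate}(x,2^i\tau,2^i\ell)$ onto the ball of radius $2^{i+1}\tau$ around $p_{i+1}$. Return $p_0$.

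The main algorithm subjects the current point to increasingly reliable stationarity tests. Given $\epsilon,\alpha\in(0,\frac12]$, set
$$\tau=\frac{\sqrt\epsilon}{11},\qquad\Lambda=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\qquad M=\frac{L_F\Delta}{\tau^2},\qquad\bar B=2M+\frac{100\Lambda^2}\epsilon,$$
$$s=\max\Big\{10,\log\frac{8\bar B}\alpha\Big\},\quad h=\max\{10,s\epsilon\},\quad J=\Big\lceil\log_2\frac sh\Big\rceil,\quad B=2M+\frac{100\Lambda^2s}h.$$
Test $j\in\{0,\dots,J\}$ has confidence, accuracy and weight
$$\ell_j=2^jh,\qquad\tau_j=\frac\tau{\min\{2^j,\Lambda\}},\qquad w_j=2^j\min\{2^j,\Lambda\}^2.$$
The thresholds are $\theta_0=3\tau$ and $\theta_j=\theta_{j-1}+\tau_{j-1}+\tau_j$.

> **Algorithm 1: Gossip descent with graded tests**
>
> Initialize $x=0$, $j=0$, $V=0$. While $V\le B$:
>
> 1. **Test.** Set $p\leftarrow\mathrm{Hyper}(x,\tau_j,\ell_j)$ and $V\leftarrow V+w_j$.
> 2. **Reject.** If $\|p\|>\theta_j$, set $x\leftarrow x-\frac\tau{L_F}\frac p{\|p\|}$ and $j\leftarrow0$.
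> 3. **Promote.** Otherwise, if $j<J$, set $j\leftarrow j+1$.
> 4. **Accept.** Otherwise, return $x$.
>
> If the loop ends without acceptance, return $x$.

A point that passes test $j-1$ can fail test $j$ only if one of the two estimates was inaccurate. Expensive rejections are therefore rare. The thresholds may rise by only $O(\tau)$ over as many as $\Lambda$ levels. This leads to accuracy $\tau/\Lambda$ and explains the squared logarithm.

## 5 Theory

### 5.1 Nonconvex Objectives

**Theorem 5.1.** Suppose Assumptions 3.1–3.4 hold, and let $\epsilon,\alpha\in(0,\frac12]$. Algorithm 1 always stops within
$$T=O\Big(\frac1{K\epsilon^2}+\frac{\log(1/\alpha)\log^2(1/\epsilon)}{K\epsilon}\Big)+\tilde O\Big(\frac1{\epsilon\sqrt{1-\rho}}\Big)$$
rounds. All agents return the same point $\hat x$, and $\mathbb P(\|\nabla F(\hat x)\|^2>\epsilon)\le\alpha$.

**Theorem 5.2.** Fix positive values of the constants in Assumptions 3.3 and 3.4, with $\mu_g\le L_g$. There exist $c,\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$, all $\alpha\le\frac14$, and some $d_x$ polynomial in $1/\epsilon$ and $\log(1/\alpha)$. Suppose a randomized algorithm, with unrestricted communication, always makes at most
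$$c\Big(\frac1{\epsilon^2}+\frac{\log(1/\alpha)\log^2(1/\epsilon)}\epsilon\Big)$$
queries in total. Then on some instance satisfying the assumptions, its output has $\mathbb P(\|\nabla F(\hat x)\|^2>\epsilon)>\alpha$.

Both proofs are in Section B of the supplement.

**Optimal failure probability.** Let $\epsilon\le\epsilon_0$, and let $T$ exceed a sufficiently large $O(\frac1{K\epsilon^2})+\tilde O(\frac1{\epsilon\sqrt{1-\rho}})$. The two theorems show that the best failure probability achievable in $T$ rounds, in high dimension, is
$$\exp\Big(-\Theta\Big(\frac{KT\epsilon}{\log^2(1/\epsilon)}\Big)\Big).$$
At the sample budget of (2), the exponent has order $\epsilon^{-1}/\log^2(1/\epsilon)$. Reaching this confidence by independent repetition would take order $1/(K\epsilon^3)$ samples per agent, up to logarithms.

**Expectation and almost sure rates.** Taking $\alpha=\epsilon$ gives $\mathbb E\|\nabla F(\hat x)\|^2\le(1+G^2)\epsilon$. This recovers the leading rate of (2) at a single point. Now run the algorithm successively with $\epsilon=\alpha=2^{-r}$, and let $\hat x_T$ be the latest output at round $T$. The Borel–Cantelli lemma gives
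$$\limsup_{T\to\infty}\sqrt{KT}\,\|\nabla F(\hat x_T)\|^2=O(1)\quad\text{almost surely}.$$

**Effect of consensus.** The network term does not involve $\alpha$. The topology determines when the optimal failure exponent is reached, but does not change its order.

**Linear speedup.** Both sampling terms scale as $1/K$. Some bound on heterogeneity, such as the second-moment bounds above, is necessary for this. Bounded local variance, as in Zhu et al. (2024), is not enough.

To see this, let $A=2K\sqrt\epsilon$, $f^1(x)=x^2/2\pm Ax$, and $f^k(x)=x^2/2$ for $k>1$. Let agent 1 observe $x$ with probability $\pi=1/(1+A^2)$, and $x\pm A/(1-\pi)$ otherwise. This oracle is unbiased with variance 1. The two instances have disjoint sets of $\epsilon$-stationary points, and with probability at least $\pi^T$ the sign is never revealed. Hence $T\ge\log(1/(2\alpha))/\log(1+4K^2\epsilon)$, which decreases only logarithmically in $K$.

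### 5.2 $\mu$-PL Objectives

We require the PL inequality only on a sublevel set. For some $\mu\in(0,L_F]$, assume
$$2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2\quad\text{whenever }F(x)-F^*\le2\Delta.\tag{4}$$
No tests are needed in this case. Let $\kappa=L_F/\mu$ and $S=\lceil\log_2(\Delta/\epsilon)\rceil$, and start from $x=0$. In stage $r=0,\dots,S-1$, set
$$D_r=2^{-r}\Delta,\qquad\tau_r=\frac{\sqrt{\mu D_r}}{10},\qquad s_r=\log\frac1\alpha+S-r,\qquad\ell_r=10+\frac{2s_r}\kappa.$$
The stage takes $\lceil25\kappa\rceil$ steps $x\leftarrow x-\frac{\tau_r}{L_F}\frac p{\|p\|}$, each with a fresh $p=\mathrm{Hyper}(x,\tau_r,\ell_r)$. If $p=0$, the point stays in place.

**Theorem 5.3.** Suppose Assumptions 3.1–3.4 and (4) hold. Let $\alpha\le\frac12$ and $\epsilon\le\frac12\min\{1,\Delta\}$. The last iterate satisfies $F(\hat x)-F^*\le\epsilon$ with probability at least $1-\alpha$. The number of rounds is
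$$O\Big(\frac1{K\mu^2\epsilon}+\frac{\log(1/\alpha)}{K\mu\epsilon}\Big)+\tilde O\Big(\frac1{\mu\sqrt{1-\rho}}\Big).$$

The proof is in Section C. Theorem 5.2 of Yang et al. gives $O(\frac1{KT})+O(\frac{\ln T}{T^2(1-\rho)^2})$ in expectation. Theorem 5.3 adds the confidence guarantee, and its network term is only polylogarithmic in $1/\epsilon$.

## 6 Conclusion

We determined how the sample complexity of nonconvex DSBO depends jointly on accuracy, confidence and the number of agents. Confidence enters additively and enjoys linear speedup. It carries an unavoidable factor $\log^2(1/\epsilon)$, which the PL condition removes.

Our method uses batches and inner loops, and it needs to know $K$, $\rho$ and the problem constants. We have not optimized the dependence on the inner condition number or the logarithms in the network term.

# Supplementary Material

Section A analyzes the estimator. Section B proves Theorems 5.1 and 5.2, and Section C proves Theorem 5.3.

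## A Notation and Technical Lemmas

Probabilities concerning a routine are conditional on the history before it is called.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $Y_i$ are independent centered vectors with $\|Y_i\|\le a$ and $\sum_i\mathbb E\|Y_i\|^2\le v$, then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big).\tag{5}$$

### A.1 Lemma A.1 and Its Proof

**Lemma A.1.** Mean always returns the same vector at every agent. If $\mathbb E\|X^k\|^2\le\sigma^2$ for all $k$, its error exceeds $\nu$ with probability at most $e^{-\ell}$.

*Proof.* Let $\lambda=4\sigma^2/\nu$. Chebyshev gossip applies $P(W)$, where $P(t)=T_R(t/\sqrt\rho)/T_R(1/\sqrt\rho)$ and $T_R$ is the Chebyshev polynomial of degree $R$. Since
$$T_R(1/\sqrt\rho)\ge\tfrac12(1+\sqrt{1-\rho})^R\ge\tfrac12\,2^{R\sqrt{1-\rho}},$$
we have $\|P(W)-\frac1K\mathbf 1\mathbf 1^\top\|\le2\cdot2^{-R\sqrt{1-\rho}}$.

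Each input coordinate has magnitude at most $2\lambda$. Each output coordinate is therefore within $4\lambda\sqrt K\,2^{-R\sqrt{1-\rho}}<\iota/(2K)$ of the average. That average is a multiple of $\iota/K$, so Step 4 recovers it exactly.

Clipping changes each mean by at most $\sigma^2/\lambda=\nu/4$. Step 2 adds an error of at most $\sqrt d\,\iota/2=\nu/4$. Let $n\ge40\ell\sigma^2/\nu^2$ be the total number of samples. Apply (5) with $a=2\lambda$, $v=n\sigma^2$ and $t=n\nu/2$. The clipped average deviates from its mean by more than $\nu/2$ with probability at most
$$2\exp\big(-3n\nu^2/(56\sigma^2)\big)\le2e^{-2\ell}\le e^{-\ell}.\qquad\square$$

All decisions depend only on outputs of Mean, so the agents stay synchronized.

### A.2 Lemma A.2 and Its Proof

**Lemma A.2.** $\mathrm{Estimate}(x,\tau,\ell)$ is within $\tau$ of $\nabla F(x)$ with probability at least $1-e^{-\ell}$.

*Proof.* In both calls to Solve, $\mathcal T$ is the gradient of a $\mu_g$-strongly convex, $L_g$-smooth function. Its root satisfies $\|v^*\|\le R_0$. Its samples at $v$ have second moment at most $(\sigma_0+L_g\|v-v^*\|)^2$. For the first call, this is Assumption 3.4(iii). For the second, it follows from $L_g\|v^*\|+C_f\le G$.

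Suppose $\|v-v^*\|\le r_i$ before step $i$, so that Lemma A.1 applies. If that call to Mean succeeds, the new error is at most
$$(1-\mu_g/L_g)r_i+\mu_gr_i/(2L_g)=r_{i-1}.$$
Each Solve therefore ends within $r$ of its root, except with probability $\sum_{i\ge1}e^{-\ell-2-i}\le e^{-\ell-2}$.

When both solves succeed, Lemma A.1 also applies to the final Mean. If it succeeds, the output is within $r+L_gr$ of $\bar\nabla(x,y)$. This in turn is within $L'r$ of $\nabla F(x)$. The total failure probability is at most $3e^{-\ell-2}\le e^{-\ell}$. $\square$

### A.3 Lemma A.3 and Its Proof

**Lemma A.3.** Let $\ell\ge2$ and $p=\mathrm{Hyper}(x,\tau,\ell)$. There is a random variable $\phi\in\{0,1,2,4,\dots\}$, called the *fault* of the call, such that
$$\|p-\nabla F(x)\|\le\tau(1+6\phi),\qquad\mathbb P(\phi>0)\le2e^{-\ell},\qquad\mathbb Ee^{\ell\phi/2}\le1+2e^{-\ell/2}.$$
If $\|x\|=O(\tau^{-2})$, the call takes
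$$O\Big(\frac\ell{K\tau^2}+\frac{\log^3(2+Kd/\tau)}{\sqrt{1-\rho}}\Big)$$
rounds.

*Proof.* Call index $i$ bad if its Estimate has error above $2^i\tau$. Set $\phi=2^i$ for the largest bad $i$, and $\phi=0$ if no index is bad.

We have $\|p_I-\nabla F(x)\|\le2^I\tau$. If $\|p_{i+1}-\nabla F(x)\|\le2^{i+1}\tau$, then the ball used at step $i$ contains $\nabla F(x)$. If in addition $i$ is not bad, projection gives $\|p_i-\nabla F(x)\|\le2^i\tau$. This proves the error bound when $\phi=0$.

Otherwise, the error just before the largest bad index is at most $2\phi\tau$. All remaining steps together move the estimate by at most $4\phi\tau$. The error bound follows.

Lemma A.2 gives $\mathbb P(\phi=2^i)\le e^{-2^i\ell}$. Summing over $i$ proves both probabilistic bounds.

For the cost, assume $\tau<G$, since otherwise nothing is computed. Each Solve has at most $I'=O(\log(2+1/\tau))$ steps. Its step $t$ uses $1+O((\ell'+t)(1+r_t^{-2})/K)$ samples per agent, where $\ell'$ is its confidence parameter. The radii $r_t$ grow geometrically, so these counts sum to $I'+O(\ell'(r^{-2}+I'^2)/K)$.

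Summing over the indices of Hyper, the part divided by $K$ is of order
$$\sum_{i:\,2^i\tau<G}2^i\ell\,(4^{-i}\tau^{-2}+I'^2)=O\big(\ell\tau^{-2}+\ell I'^2/\tau\big)=O(\ell\tau^{-2}).$$
There are $O(\log^2(2+1/\tau))$ calls to Mean. Each uses $O(\log(2+Kd/\tau)/\sqrt{1-\rho})$ gossip steps. $\square$

## B Proof of Results for Nonconvex Objectives

### B.1 Proof of Theorem 5.1

Since $1\le s/h\le1/\epsilon$, we have $J\le\Lambda$, $B\le\bar B$ and $s\le\ell_J\le2s$. The weights satisfy
$$w_0=1,\qquad2w_{j-1}\le w_j\le8w_{j-1},\qquad w_J\le2\Lambda^2s/h.$$
Also $\sum_j\tau_j\le\tau\sum_{j=0}^J(2^{-j}+\Lambda^{-1})\le4\tau$. Hence $\theta_J+\tau_J\le11\tau=\sqrt\epsilon$.

**Cost.** There are at most $B+1\le2\bar B=O(\Lambda^2/\epsilon)$ tests, of total weight at most $2B$. Every iterate thus has norm $O(\Lambda^2/\tau)=O(\tau^{-2})$, and Lemma A.3 applies. Since $\ell_j/\tau_j^2=hw_j/\tau^2$, the number of rounds is
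$$O\Big(\frac{hB}{K\epsilon}\Big)+\tilde O\Big(\frac1{\epsilon\sqrt{1-\rho}}\Big).$$
Now $hB=O(1/\epsilon+s\Lambda^2)$, $s=O(\log(1/\alpha)+\Lambda)$ and $\Lambda^3=O(1/\epsilon)$. This gives the stated bound.

**Total fault.** Let $V_n$ be the weight of the first $n$ tests. Let $Z_n$ be the sum of $w_j\phi$ over these tests, and put $\lambda=h/(2\Lambda^2)$.

For a test at level $j$, we have $2\lambda w_j/\ell_j\le1$. Jensen's inequality and Lemma A.3 give
$$\mathbb Ee^{\lambda w_j\phi}\le(1+2e^{-\ell_j/2})^{2\lambda w_j/\ell_j}\le\exp\Big(\lambda\,\frac{4\cdot4^j}{10}e^{-5\cdot2^j}\Big)\le e^{\lambda/40}.$$
Thus $\exp(\lambda(Z_n-n/40))$ is a nonnegative supermartingale. By the maximal inequality and $n\le V_n$, with probability at least $1-e^{-s}$,
$$Z_n\le V_n/40+2\Lambda^2s/h\quad\text{for all }n.\tag{6}$$

**Number of rejections.** At a rejection, $\|p\|>3\tau$. Therefore
$$\langle\nabla F(x),p/\|p\|\rangle\ge\|p\|-\|p-\nabla F(x)\|\ge2\tau-6\tau\phi.$$
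By smoothness, the step decreases $F$ by at least $\frac{\tau^2}{L_F}(\frac32-6\phi)$. The total decrease is at most $\Delta$. So the first $n$ tests contain at most $M+4Z_n$ rejections.

**Weight of rejections.** Call the consecutive tests at one iterate a trial. A trial rejected at level 0 has weight 1.

Consider a trial rejected at level $j\ge1$. The norms of its last two estimates differ by more than $\theta_j-\theta_{j-1}=\tau_{j-1}+\tau_j$. One of these two tests therefore has fault at least 1. The trial's weight is at most $2w_j\le16w_{j-1}$, which is at most 16 times its contribution to $Z_n$.

At any time, at most one trial has not been rejected, and its weight is at most $2w_J$. Hence
$$V_n\le M+20Z_n+4\Lambda^2s/h.$$
On the event (6), this gives $V_n\le2M+88\Lambda^2s/h\le B$ for all $n$. The budget is never exceeded, so the algorithm ends by acceptance.

**Correctness.** The probability that some level-$J$ test has positive fault is at most $4\bar Be^{-s}\le\alpha/2$. Also $e^{-s}\le\alpha/2$. With probability at least $1-\alpha$, a point is therefore accepted by an accurate test, and $\|\nabla F(\hat x)\|\le\theta_J+\tau_J\le\sqrt\epsilon$. $\square$

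### B.2 Lemma B.1 and Its Proof

We now construct the hard function. Notation in the rest of Section B is independent of the algorithm's parameters.

Define three scalar functions.

- Let $\psi(5)=0$ and $\psi'(t)=-11\min\{(|t|-1)_+,(5-t)_+,2\}$. Then $\psi\ge0$, and $\psi=44$ on $[-1,1]$.
- Let $\beta(3)=0$. Let $\beta'$ equal $-1$ on $[-2,2]$, vanish outside $[-3,3]$, and be linear in between. Then $0\le\beta\le5$.
- Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$, and $|\chi'|\le1$.

For $z\in\mathbb R^m$ and $a\in[0,1]^m$, put
$$S_i(z)=\sum_{l<i}(5-z_l)_+^2,\qquad b_i(z)=\beta(z_i)\chi(S_i(z)),\qquad\Psi_a(z)=\sum_{i=1}^m\big(\psi(z_i)+a_ib_i(z)\big).$$
The *label* $i(z)$ is the first index with $z_i<3$, if there is one.

Let $R=5000m$. Let $\varrho$ be the radial map on $\mathbb R^{d_x}$ whose radial derivative is 1 on $[0,R]$, falls linearly to 0 on $[R,3R]$, and then stays 0. It is the identity on the ball of radius $R$. Moreover, $\|\varrho\|\le2R$, $\|D\varrho\|\le1$, and $D\varrho$ is $O(1/R)$-Lipschitz.

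Let $\Omega\ge0$ be the Huber function with $\Omega(0)=0$ and $\nabla\Omega(x)=\Pi_R(x)/(100\sqrt m)$, where $\Pi_R$ is projection onto that ball. For $U=(u_1,\dots,u_m)$ with orthonormal columns, define
$$H_a(x)=\Psi_a(z)+\Omega(x),\qquad z=U^\top\varrho(x).$$

**Lemma B.1.**

(i) We have $\|\nabla b_i\|\le21$. Both $b_i(z)$ and $\nabla b_i(z)$ vanish unless $i=i(z)$.

(ii) We have $H_a\ge0$, $H_a(0)\le49m$ and $\|\nabla H_a\|\le93\sqrt m$. The gradient $\nabla H_a$ is $C_0$-Lipschitz for an absolute constant $C_0$.

(iii) If $z$ has a label and $a_{i(z)}=1$, then $\|\nabla H_a(x)\|\ge\frac12$.

*Proof.* (i) If $z_i\ge3$, then $\beta(z_i)=\beta'(z_i)=0$. If an earlier coordinate is below 3, then $S_i>4$. This proves the vanishing claim. Where $\chi'(S_i)\ne0$, we have $\|\nabla S_i\|=2\sqrt{S_i}\le4$. Hence $\|\nabla b_i\|\le1+5\cdot4$.

(ii) By (i), $\Psi_a(0)\le44m+5$ and $\|\nabla\Psi_a\|\le22\sqrt m+21\le43\sqrt m$. Also $\|\nabla\Omega\|\le50\sqrt m$.

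Each $\nabla b_i$ is Lipschitz with an absolute constant, because $\nabla S_i$ is 2-Lipschitz and is bounded wherever $\chi$ varies. At any two points, at most two of the $\nabla b_i$ are nonzero. So $\nabla\Psi_a$ is also Lipschitz with an absolute constant. Composition with $\varrho$ adds $O(\sqrt m/R)$ to this constant, and $\Omega$ adds at most 1.

(iii) If $\|x\|>R$, the gradient has norm at least $50\sqrt m-43\sqrt m$. Otherwise,
$$U^\top\nabla H_a(x)=\nabla\Psi_a(z)+z/(100\sqrt m).$$
Let $i=i(z)$, and suppose first that $S_i\ge1$. For $l<i$ with $z_l\in[3,5]$,
$$\partial_l\Psi_a\le-11(5-z_l)+10(5-z_l)=-(5-z_l).$$
On these coordinates, $\nabla\Psi_a$ has norm at least $\sqrt{S_i}\ge1$. The added term has norm at most $0.05$ on them.

Suppose instead that $S_i<1$. Then $\partial_i\Psi_a=\psi'(z_i)+\beta'(z_i)\le-1$, because $z_i<3$. The added term in this coordinate is at most $0.03$. $\square$

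### B.3 Lemma B.2 and Its Proof

Consider a game with $m$ coins. Each flip of coin $i$ gives an independent $\mathrm{Poisson}(a_i/m)$ outcome. A coin is *discovered* once it gives a nonzero outcome. When coins $1,\dots,r$ are discovered, only coins $1,\dots,r+1$ are available.

After at most $n$ flips, the player names an available coin $\hat\imath$. The player *loses* if fewer than $m$ coins were discovered and $a_{\hat\imath}=1$.

**Lemma B.2.**

(i) If all $a_i=1$ and $n\le m^2/2$, every player loses with probability at least $\frac12$.

(ii) Let $h,J\ge1$ be integers with $n\le hJ^2m^2$. There is a prior on $a$ under which every player loses with probability at least
$$\exp\Big(-\frac{34n}{J^2m}-34\cdot2^Jh\Big).$$

*Proof.* (i) The expected number of nonzero outcomes is at most $n/m\le m/2$. Apply Markov's inequality.

(ii) Give the coins independent levels in $\{0,\dots,J\}$, where level $l$ has probability at least $2^{-l-1}$. A coin of level $l$ has $a_i=(l/J)^2$. It suffices to treat deterministic players.

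Split the successive outcomes of each coin into blocks $j=0,\dots,J$ of lengths $2^jhJ^2m$, followed by an infinite tail. At level $l$, the total of block $j$ is Poisson with mean $2^jhl^2$. Given this total, the allocation within the block is uniform multinomial, whatever the level.

Define a reference law $Q$, independent across coins and blocks. Block $j$ has total exactly $k_j=2^jhj^2$, with uniform multinomial allocation. Tail outcomes are independent $\mathrm{Poisson}(1/m)$ variables.

Let $E_l$ be the event that a coin's blocks $0,\dots,l$ have totals $k_0,\dots,k_l$. Given level $l$ and $E_l$, these blocks have law $Q$. If $l=J$, the whole sequence has law $Q$.

For $\lambda\ge k\ge1$, the bound $k!\le e\sqrt k(k/e)^k$ gives
$$-\log\mathbb P(\mathrm{Poisson}(\lambda)=k)\le\lambda-k-k\log\frac\lambda k+1+\frac{\log k}2\le2(\sqrt\lambda-\sqrt k)^2+1+\frac{\log k}2.$$
The second step uses $u^2-1-2\log u\le2(u-1)^2$ for $u\ge1$.

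At level $l\ge j$, block $j$ therefore has total $k_j$ with probability at least $\exp(-2^{j+1}h((l-j)^2+1))$. This also holds for $j=0$, where the probability equals $e^{-hl^2}$. Since $\sum_{t\ge0}2^{-t}(t^2+1)=8$ and $2^{-l-1}\ge e^{-2^l}$,
$$\mathbb P(\text{level}=l,\ E_l)\ge\exp(-17\cdot2^lh).\tag{7}$$

Fix a transcript $\omega$ with $Q(\omega)>0$. Suppose it discovers $r$ coins and flips coin $i$ exactly $n_i$ times. Under $Q$, block 0 contains only zeros. Each discovered coin thus has $n_i>hJ^2m$, and so $r<m$.

Assign levels $l_i$ to coins $1,\dots,r+1$ as follows. The named coin gets level $J$. Every other coin gets the index of the last block it entered. A coin that reached its tail gets $J$, and a coin never flipped gets 0.

An unnamed coin with $l_i\ge1$ has $n_i\ge(2^{l_i}-1)hJ^2m$. Hence $2^{l_i}h\le2n_i/(J^2m)$. Only coin $r+1$ can have $l_i=0$. Therefore
$$\sum_{i\le r+1}2^{l_i}h\le\frac{2n}{J^2m}+2\cdot2^Jh.$$

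The event that the transcript equals $\omega$ prescribes one prefix of each coin's sequence. Its probability factors over the coins. Applying (7) to each coin gives
$$\mathbb P(\omega,\ \text{coins }1,\dots,r+1\text{ have the assigned levels})\ge Q(\omega)\exp\Big(-17\sum_{i\le r+1}2^{l_i}h\Big).$$
The player loses on each of these disjoint events. Summing over $\omega$ proves the claim. $\square$

### B.4 Proof of Theorem 5.2

**The instance.** Let $m=\lfloor c_1/\epsilon\rfloor$, $\nu=3\sqrt\epsilon$ and $\gamma=L_f/C_0$. Give every agent
$$g^k(x,y)=\frac{\mu_g}2\|y\|^2,\qquad f^k(x,y)=\frac{\nu^2}\gamma H_a(\gamma x/\nu).$$
The inner oracle is exact. A sample of $f^k$ replaces each $a_i$ by $mZ_i$, with fresh $Z_i\sim\mathrm{Poisson}(a_i/m)$.

By Lemma B.1, the sampled gradient is unbiased and depends on these variables only through $Z_{i(z)}$. Its second moment is at most $(93^2+21^2)\nu^2m$. The initial gap is at most $49\nu^2m/\gamma$, and $\nabla f$ is $L_f$-Lipschitz. All assumptions hold if the constant $c_1$ is small enough.

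If $\|\nabla H_a\|\ge\frac12$, then $\|\nabla F\|^2\ge9\epsilon/4$ at the corresponding point. We may therefore work in the unscaled coordinates.

**Reduction to the game.** Draw $U$ uniformly at random, and list the at most $n$ queries in order. Define an ideal oracle as follows. Suppose $r<m$ coins have been discovered.

1. Compute the label $i$ of $(z_1,\dots,z_r,0,\dots,0)$.
2. Flip coin $i$, obtaining $Z$.
3. Return the gradient in $x$ of $\sum_{l\le r}\psi(z_l)+mZ\,b_i(z)+\Omega(x)$.

The algorithm's output names a coin by the rule in Step 1. The ideal run stops if all $m$ coins are discovered. For fixed $U$ and a fixed random seed, this run is a player in the game of Lemma B.2.

An ideal response depends only on the columns of discovered coins, including a coin discovered by that query. Conditional on the history and on those columns, each remaining column is uniform on the unit sphere of their orthogonal complement.

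A uniform unit vector $u\in\mathbb R^N$ satisfies $\mathbb P(|\langle u,w\rangle|\ge1)\le2e^{-N/(2\|w\|^2)}$ for every fixed $w$. Since $\|\varrho\|\le2R$, the probability that some query or the output has an undiscovered coordinate with $|z_l|\ge1$ is at most
$$2(n+1)m\exp\Big(-\frac{d_x-m}{8R^2}\Big).$$
Choose $d_x$, polynomial in $1/\epsilon$ and $\log(1/\alpha)$, so that this is less than $\alpha$.

Outside this event, $\psi'$ vanishes on all undiscovered coordinates, and the ideal labels equal the true labels. The ideal and real runs then coincide. By Lemma B.1(iii), losing the game implies $\|\nabla F(\hat x)\|^2>\epsilon$.

It remains to make the losing probability at least $2\alpha$. Averaging over $a$ and $U$ then yields a fixed instance with failure probability above $\alpha$.

**Parameters.** If $n\le m^2/2$, Lemma B.2(i) suffices.

Let $s=\log(1/(2\alpha))$, so that $s\ge\frac12\log(1/\alpha)$. If $s<\sqrt m$, the budget in the theorem is at most $m^2/2$ for small $c$, and we are done. Otherwise, set
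$$h=\lceil s/m\rceil,\qquad J=\lfloor\log_2(\sqrt m/136)\rfloor.$$
For small $\epsilon_0$, we have $J\ge\frac14\log_2m\ge1$. Since $s/h\ge\frac12\min\{s,m\}\ge\frac12\sqrt m$, we also have $2^Jh\le s/68$.

If $n\le sJ^2m/68$, then $n\le hJ^2m^2$. Lemma B.2(ii) then gives losing probability at least $e^{-s}=2\alpha$.

The conclusion thus holds whenever $n\le\max\{m^2/2,\ sJ^2m/68\}$. For small $c$, this covers the stated budget. $\square$

## C Proof of Results for $\mu$-PL Objectives

### C.1 Lemma C.1 and Its Proof

**Lemma C.1.** If stage $r$ starts with $F-F^*\le D_r$, it ends with $F-F^*\le D_r/2$ with probability at least $1-e^{-s_r}$.

*Proof.* Drop the index $r$. Let $N=\lceil25\kappa\rceil\le26\kappa$ and $u=\tau^2/L_F=D/(100\kappa)$. Let $\Gamma_t$ be the gap after $t$ steps, and let $\Phi_t$ be the sum of their faults. Lemma A.3 gives
$$\mathbb P(\Phi_N>\kappa)\le\exp\big(2Ne^{-\ell/2}-\ell\kappa/2\big)\le e^{-s}.$$
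Assume from now on that $\Phi_N\le\kappa$.

With the convention $p/\|p\|=0$ at $p=0$, we have
$$\langle\nabla F,p/\|p\|\rangle\ge\|\nabla F\|-2\|p-\nabla F\|.$$
Smoothness therefore gives, for a step with fault $\phi$,
$$\Gamma_{t+1}\le\Gamma_t-u\Big(\frac{\|\nabla F(x_t)\|}\tau-\frac52-12\phi\Big).\tag{8}$$
We prove by induction that
$$\Gamma_t\le\max\{D-4tu,\ D/4+3u\}+12u\Phi_t.$$
The right side is at most $1.12D\le2\Delta$, so (4) applies at $x_t$.

If $\Gamma_t\ge D/4$, then $\|\nabla F(x_t)\|\ge\sqrt{\mu D/2}\ge7\tau$, and (8) gives $\Gamma_{t+1}\le\Gamma_t-4u+12u\phi$. If $\Gamma_t<D/4$, then (8) gives $\Gamma_{t+1}\le D/4+3u+12u\phi$. Both cases preserve the claim.

Since $4Nu\ge D$, we obtain $\Gamma_N\le(0.25+0.03+0.12)D\le D/2$. $\square$

### C.2 Proof of Theorem 5.3

We have $\sum_re^{-s_r}\le\alpha$. By Lemma C.1, the final gap is at most $2^{-S}\Delta\le\epsilon$ with probability at least $1-\alpha$.

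On every run, the total path length is at most $\sum_r26\kappa\tau_r/L_F=O(\sqrt{\Delta/\mu})$. Since $\tau_r\le\sqrt{\mu\Delta}=O(1)$, this is $O(\tau_r^{-2})$ for each $r$. The cost bound of Lemma A.3 therefore applies, and stage $r$ takes
$$O\Big(\frac{\kappa+s_r}{K\mu D_r}\Big)+\tilde O\Big(\frac\kappa{\sqrt{1-\rho}}\Big)$$
rounds.

Finally, $D_r\ge2^{S-1-r}\epsilon$ and $s_r=\log(1/\alpha)+S-r$. The first terms thus sum to $O\big((\kappa+\log(1/\alpha))/(K\mu\epsilon)\big)$. There are $O(\log(1/\epsilon))$ stages, so the second terms sum to $\tilde O(\kappa/\sqrt{1-\rho})$. Substituting $\kappa=L_F/\mu$ completes the proof. $\square$
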